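# A Minimax Theory of Stable Weights for Averaging Model Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Model weights are used both to average predictions and to compare models, so they should be accurate and should change little when a study is repeated. This paper determines, up to constant factors, how well the two goals can be met together under the logarithmic score and arbitrary misspecification. Suppose the weights computed from two independent samples of size $n$ must agree to within $\rho$ in expected total variation, and put $m=\rho\sqrt n$. For $K$ fixed models with density ratios at most $B$, the minimax regret against the best mixture has order
$$\frac{\sqrt B}{m}\log\Big(1+\frac{K}{m\sqrt B}\Big)$$
whenever this is at most one. With no bound on the ratios, the order is $K/m^2$. The optimal weights solve a convex problem whose penalty is the Bose–Einstein entropy. Each of these weights, however small, also has relative fluctuations of order at most $\rho$. The usual Kullback–Leibler penalty loses a factor $\log K$, however it is tuned. When the models are refit on every sample, the rate changes to $(\log K)/m$ and the Kullback–Leibler penalty becomes optimal. This slower rate is forced by as few as three models fit by maximum likelihood.

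## 1 INTRODUCTION

A vector of model weights is often reported as a finding in its own right. The ratio of two weights is read as evidence for one model over another, and the total weight of the models containing a predictor is read as the importance of that predictor. Such readings are trustworthy only if a second sample would have given similar weights.

Vassend (2026) proposed weights that minimize a divergence penalty plus the log loss of the averaged prediction. Let $p_1,\dots,p_K$ be the predictive densities, let $S^K$ be the simplex, and write $p_w=\sum_kw_kp_k$. The proposal is the case $c=1$ of
$$\min_{w\in S^K}\ c\sum_kw_k\log w_k+\sum_kw_k\widehat{op}_k-\sum_{i=1}^n\log p_w(y_i),\tag{1}$$
where $\widehat{op}_k$ estimates the optimism of model $k$. In simulations, these weights predicted as well as or better than stacking weights, and they varied less between samples. That paper also asks which divergence and which multiplier should be used, and answers by means of a boundary condition.

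We ask how accurate a weighting method can be if it must be stable, and which divergence attains the limit. Call a method **$\rho$-stable** if, for every data distribution $P$, the weights $\hat w,\hat w'$ from two independent i.i.d. samples of size $n$ satisfy
$$\mathrm E\,\tfrac12\|\hat w-\hat w'\|_1\le\rho .$$
Accuracy is measured by the **regret**
$$\mathrm E\Big[L(\hat w)-\min_{w\in S^K}L(w)\Big],\qquad L(w)=-\mathrm E_{y\sim P}\log\frac{p_w(y)}{\bar p(y)} .$$
Here $\bar p$ is the equally weighted average of the models, which we take to be positive. Dividing by it only ensures that $L$ is well defined. Nothing is assumed about $P$. We say that the models have **ratio bound** $B\in[2,\infty]$ if $p_k\le Bp_l$ for all $k,l$, where $B=\infty$ means no restriction. Throughout, $m=\rho\sqrt n$.

Our method for fixed models, such as models trained on separate data, is as follows. Set
$$\lambda=(100/\rho)^2,\qquad c=\begin{cases}\sqrt{\lambda nB}&\text{if }B\le n/\lambda,\\ \infty&\text{otherwise,}\end{cases}\tag{2}$$
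and solve
$$\min_{w\in S^K}\ \sum_k\phi(w_k)-\sum_{i=1}^n\log p_w(y_i),\qquad \phi(u)=cu\log\frac{cu}{\lambda}-(cu+\lambda)\log\Big(1+\frac{cu}\lambda\Big).\tag{3}$$
For $c=\infty$ we take $\phi(u)=-\lambda\log u$. The function $\phi$ is a rescaled negative Bose–Einstein entropy, so we call the solution the *Bose–Einstein weights*. Problem (3) is strictly convex. Up to an additive constant, its penalty is an $f$-divergence from the uniform weights.

The table summarizes the results. Each rate is truncated at one.

| Setting | Minimax regret of $\rho$-stable methods | A penalty that attains it |
|---|---|---|
| Fixed models, no assumptions | $K/m^2$ | Reverse KL, multiplier $\asymp\rho^{-2}$ |
| Fixed models, ratio bound $B$ | $\frac{\sqrt B}{m}\log\big(1+\frac K{m\sqrt B}\big)$ | Bose–Einstein |
| Refitted models, $K\ge3$, bounded ratios and influence | $(\log K)/m$ | KL, multiplier $\asymp\sqrt n/\rho$ |

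Section 2 reviews earlier work on accuracy and on stability. Section 3 states and explains the theorems. Section 4 discusses their limits. All proofs are in the appendix.

## 2 EXISTING RESULTS ON ACCURACY AND STABILITY

### 2.1 Accuracy of Model Averages

Competing with the best mixture is the goal of stacking (Yao et al., 2018) and is known in theoretical work as convex aggregation. In regression, its optimal rate is $K/n$ for $K\le\sqrt n$ and $\sqrt{\log(1+K/\sqrt n)/n}$ for larger $K$ (Tsybakov, 2003). Dalalyan and Sebbar (2018) treat the log score with bounded densities. Compton et al. (2026) obtain the rate $K/n$ for arbitrary densities when the truth is a mixture of them. These rates place no constraint on the variability of the weights, which need not even be identifiable.

### 2.2 Stability Under Replication

Posterior model probabilities can vary greatly between samples when the models are misspecified (Yang and Zhu, 2018). Huggins and Miller (2023) reduce this variation by bagging.

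Learning theory studies the related notions of replicability (Impagliazzo et al., 2022) and total variation indistinguishability (Kalavasis et al., 2023). Our definition of stability is the latter notion, applied to the rule that draws one model according to $\hat w$. Replicable learning of a class of $K$ classifiers has a sample cost that is essentially quadratic in $\log K$. See Bun et al. (2023) for the agnostic case, and Larsen et al. (2026) and Zhang (2026) for the realizable case.

In that literature the benchmark is the best member of the class. Here the mixture is scored, the benchmark is the best mixture, and the loss is curved and may be unbounded. This leads to different rates and a different optimal penalty.

Several of our tools have precedents:

- The logarithmic barrier is standard in portfolio selection (Agarwal and Hazan, 2005).
- Bubeck et al. (2018) add a barrier to an entropy penalty. Our penalty adds their *inverse* curvatures instead.
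- Koren and Levy (2015) bound excess risk by leave-one-out arguments in local norms.
- Correlating an estimator with a score under a product prior is a familiar route to lower bounds in differential privacy (Steinke and Ullman, 2017; Cai et al., 2023).

## 3 THEORETICAL RESULTS ON STABLE MODEL WEIGHTING

### 3.1 A Divergence That Gives Stable and Accurate Weights

The penalty in (3) satisfies
$$\phi'(u)=-c\log\Big(1+\frac\lambda{cu}\Big),\qquad \frac1{\phi''(u)}=\frac uc+\frac{u^2}\lambda .\tag{4}$$
On weights above $\lambda/c$ it acts like the barrier $-\lambda\log u$, which stabilizes a weight at a cost of about $\lambda$ in total log loss. Paying this for every model is too expensive when $K$ is large. On weights below $\lambda/c$ the penalty acts like $cu\log u$, whose cost grows only logarithmically with the number of models. The overall cost per observation is
$$\varepsilon=\frac cn\log\Big(1+\frac{\lambda K}c\Big),$$
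read as $\lambda K/n$ when $c=\infty$.

**Theorem 3.1.** *Let the models be fixed with ratio bound $B\in[2,\infty]$. Let $\rho\le1/2$ and suppose $\varepsilon\le1$. Then the Bose–Einstein weights $\hat w$ have the following properties.*

1. *Let $\hat w^{-i}$ solve (3) with $y_i$ deleted and with $c,\lambda$ unchanged. For every data set and every $k$,*
$$\sum_{i=1}^n\Big(\frac{\hat w_k^{-i}}{\hat w_k}-1\Big)^2\le\frac{\rho^2}4 .$$
2. *The method is $\rho$-stable. Moreover, $\mathrm{Var}\big(\log\sum_k\alpha_k\hat w_k\big)\le\rho^2$ for every $P$ and every nonzero $\alpha\in[0,\infty)^K$.*
3. *For every $P$, the regret is at most $2\varepsilon$.*

The variance bound covers each individual weight, the total weight of any set of models, and the predicted density at any point. It also shows that every log ratio of two weights has standard deviation at most $2\rho$.

Part 1 is the main step. Bounding each deletion separately loses too much, because the $n$ bounds must then be added. We show instead that the $n$ displacements behave like an almost orthogonal system, in the sense that they satisfy a Bessel inequality. They therefore cannot all move the same weight.

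### 3.2 The Minimax Rate

Let $\mathcal R$ be the smallest worst-case regret of a $\rho$-stable method. The worst case is over all $P$ and all lists of $K$ fixed models with ratio bound $B$. Methods may be randomized and may depend on the models in any way. Put
$$\psi=\frac{\sqrt B}m\log\Big(1+\frac K{m\sqrt B}\Big),$$
read as $K/m^2$ when $B=\infty$.

**Theorem 3.2.** *There is a universal constant $C$ such that, for all $K\ge2$, $B\in[2,\infty]$, $\rho\le1/10$ and $n\ge\rho^{-2}$,*
$$C^{-1}\min(1,\psi)\le\min(1,\mathcal R)\le C\min(1,\psi).$$

If $K\le m\sqrt B$, the rate is $K/(\rho^2n)$, so stability costs as much as keeping only a fraction $\rho^2$ of the data. For larger $K$ the cost is higher than that. With $B$ fixed, replacing $n$ by $\rho^2n$ in Tsybakov's rate would give $\sqrt{\log(1+K/m)}/m$, whereas the true rate is $\log(1+K/m)/m$.

The reason for the lower bound is that a stable method can respond only slowly to a model's true quality. Suppose that better models are exponentially rarer than worse ones. Then a slow response leaves much of the weight on the many mediocre models.

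### 3.3 The Kullback–Leibler Penalty

One might hope to reach the same rate by tuning $c$ in (1). Fixed models have zero expected optimism, so we set $\widehat{op}_k=0$.

**Theorem 3.3.** *There are universal constants $\rho_0>0$ and $C$ with the following property. Let $\rho\le\rho_0$ and $2\le K\le m^2$. Suppose that (1), with a multiplier $c>0$ depending only on $(n,K,\rho)$, is $\rho$-stable for all lists of $K$ fixed models. Then $c\ge K/(200\rho^2)$, and its worst-case regret is at least*
$$C^{-1}\min\big(1,\ K\log K/m^2\big).$$

Thus $c=1$ does not guarantee stability, however large the sample. Any multiplier that does guarantee it loses a factor $\log K$ against (3), as long as $K\log K\le m^2$.

### 3.4 Models That Are Refit on Every Sample

In the experiments of Vassend (2026), the models and the weights are computed from the same data. A replication then changes the densities $p_k$ as well. We define $L$ and the regret using the fitted densities, so the benchmark is the best mixture of the models actually obtained.

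We say that the fits have **influence bound** $\beta$ if replacing one observation changes $\log p_k(y)$ by at most $\beta/n$, for all $k$ and $y$. This is uniform stability in the sense of Bousquet and Elisseeff (2002).

**Theorem 3.4.** *Let $K\ge3$, $\rho\le 1/2$ and $n\ge\rho^{-2}$.*

1. *Suppose the fitted models always have ratio bound $B<\infty$, the fits have influence bound $\beta\ge1$, and $|\widehat{op}_k|\le\beta$. Then (1) with $c=5B\beta\sqrt n/\rho$ is $\rho$-stable and has regret at most $13B\beta(\log K)/m$.*
2. *There are universal constants $\rho_0>0$ and $C$ such that the following holds for $\rho\le\rho_0$. There are $K$ models, each with at most one parameter and fit by maximum likelihood, with $B=5$ and $\beta=3$, on which every $\rho$-stable method has worst-case regret at least $C^{-1}\min(1,(\log K)/m)$.*

For fixed $K$ and $\rho$, refitting therefore slows the optimal rate from $1/n$ to $1/\sqrt n$. The explanation is that two fixed models with similar predictions can be compared with little noise. Two fitted models can make similar predictions while their estimation errors affect a mixture with a third model at first order. Choosing between them is then as hard as replicable agnostic selection.

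## 4 CONCLUSION

Requiring weights to be both accurate and stable gives a statistical criterion for choosing a divergence and its multiplier. For fixed models, the Bose–Einstein penalty is optimal simultaneously in the sample size, the number of models, the ratio bound and the stability level. For refitted models, the entropy penalty of Vassend (2026) is optimal once its multiplier has order $\sqrt n/\rho$.

These are worst-case results. We have not optimized the constants or run experiments, so (2) should be read as a scaling rule. Theorem 3.4 is sharp only for fixed $B$ and $\beta$. It also does not cover highly adaptive fits such as nearest neighbors, for which the trade-off remains open.

## APPENDIX A: PROOFS OF THEOREMS

We write $|\cdot|$ for the Euclidean norm and take square roots of vectors coordinatewise.

We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) in the following form. If $Z$ is a square-integrable function of independent $y_1,\dots,y_n$, and $Z_i$ does not depend on $y_i$, then $\mathrm{Var}\,Z\le\sum_i\mathrm E(Z-Z_i)^2$.

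Apply this to each $\sqrt{\hat w_k}$, and use $\frac12\|w-w'\|_1\le|\sqrt w-\sqrt{w'}|$. For any weights $\hat w^{(i)}$ that do not depend on $y_i$, we obtain
$$\mathrm E\,\tfrac12\|\hat w-\hat w'\|_1\le\Big(2\sum_i\mathrm E\big|\sqrt{\hat w}-\sqrt{\hat w^{(i)}}\big|^2\Big)^{1/2}.\tag{5}$$

### A.1 Proof of Theorem 3.1

Keep $c$ and $\lambda$ as in (2), and consider any data set of size $N\in\{n,n+1\}$. Let $w$ minimize the objective in (3) for these $N$ observations. Since $\phi'(0+)=-\infty$, this minimizer and those below lie in the interior of the simplex.

Define vectors $x_j$ by $x_{jk}=p_k(y_j)/p_w(y_j)$. Then $\langle w,x_j\rangle=1$ and $0\le x_{jk}\le B$.

**Step 1: the first-order condition.** There is a multiplier $\mu$ such that $\sum_jx_{jk}=\mu+\phi'(w_k)$ for all $k$. Average this with weights $w_k$ and apply Jensen's inequality to (4):
$$\mu=N-\sum_kw_k\phi'(w_k)\le N+n\varepsilon .$$
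Since $\phi'<0$, it follows that
$$\sum_jx_{jk}\le N+n\varepsilon\le3n\quad\text{for every }k.\tag{6}$$

**Step 2: an exact equation for deletions.** Put $H_k=\phi''(w_k)$. Define $a_j=x_j$ for $j\le N$, and let $a_{N+k}$ be $\sqrt{H_k}$ times the $k$th coordinate vector. Put
$$A=\sum_{j=1}^{N+K}a_ja_j^\top,\qquad\|v\|_A^2=v^\top Av,\qquad \ell_i=x_i^\top A^{-1}x_i\le1 .$$

For $t\in[0,1]$, let $w+d_i$ be the minimizer when the term of $y_i$ is multiplied by $1-t$. Define
$$r_{ik}=d_{ik}/w_k,\qquad M(t)=\max_k\Big(\sum_{i\le N}r_{ik}^2\Big)^{1/2}.$$
Then $M(0)=0$, and $M$ is continuous by the implicit function theorem. We will prove that
$$M(t)\le1/4\quad\Longrightarrow\quad M(t)\le45/\sqrt\lambda=0.45\rho .\tag{7}$$
Since $0.45\rho<1/4$, continuity then gives $M(1)\le0.45\rho$.

Fix $t$ with $M(t)\le1/4$. Subtract the first-order conditions at $w$ from those at $w+d_i$. For every $v$ with $\sum_kv_k=0$, this gives
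$$\sum_{j=1}^{N+K}(1+e_{ij})\langle a_j,v\rangle\langle a_j,d_i\rangle=-t(1+e_{ii})\langle x_i,v\rangle ,\tag{8}$$
where
$$1+e_{ij}=\frac1{1+\langle x_j,d_i\rangle}\quad(j\le N),\qquad 1+e_{i,N+k}=\frac1{H_k}\int_0^1\phi''(w_k+ud_{ik})\,du .$$

By (4), the ratio $\phi''(zw_k)/H_k$ lies between $1$ and $z^{-2}$. Hence $1+e_{i,N+k}$ lies between $1$ and $(1+r_{ik})^{-1}$, and $|e_{i,N+k}|\le\frac43|r_{ik}|$.

For $j\le N$, the number $\langle x_j,d_i\rangle=\sum_kw_kx_{jk}r_{ik}$ is a convex combination of the $r_{ik}$, with coefficients that do not depend on $i$. Hence $\sum_i\langle x_j,d_i\rangle^2\le M(t)^2$ and $|e_{ij}|\le\frac43|\langle x_j,d_i\rangle|$. In both cases,
$$\sum_{i\le N}e_{ij}^2\le1/9\qquad(1\le j\le N+K).\tag{9}$$

In particular $|e_{ij}|\le1/3$. Taking $v=d_i$ in (8) gives
$$\tfrac23\|d_i\|_A^2\le\tfrac43|\langle x_i,d_i\rangle|\le\tfrac43\sqrt{\ell_i}\,\|d_i\|_A ,$$
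and therefore
$$\|d_i\|_A\le2\sqrt{\ell_i}\le2,\qquad|\langle x_i,d_i\rangle|\le2\ell_i .\tag{10}$$

**Step 3: a Bessel inequality.** For any $z\in\mathbb R^{N+K}$, Cauchy–Schwarz together with (9) and (10) gives
$$\sum_i\Big(\sum_je_{ij}z_j\langle a_j,d_i\rangle\Big)^2\le\sum_i\|d_i\|_A^2\sum_je_{ij}^2z_j^2\le\tfrac49|z|^2 .\tag{11}$$
Apply this in (8) with $z_j=\langle a_j,v\rangle$, for which $|z|=\|v\|_A$. Whenever $\sum_kv_k=0$, we get
$$\Big(\sum_i(v^\top Ad_i)^2\Big)^{1/2}\le\big(\tfrac43+\tfrac23\big)\|v\|_A=2\|v\|_A .$$

Now let $z$ be arbitrary. On the subspace of vectors summing to zero, the functional $d\mapsto\sum_jz_j\langle a_j,d\rangle$ has norm at most $|z|$ with respect to $\|\cdot\|_A$. It therefore equals $v^\top Ad$ for some $v$ in that subspace with $\|v\|_A\le|z|$. Consequently
$$\sum_i\Big(\sum_jz_j\langle a_j,d_i\rangle\Big)^2\le4|z|^2\quad\text{for all }z\in\mathbb R^{N+K}.\tag{12}$$

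**Step 4: large weights.** Suppose $w_k\ge\lambda/c$, which covers every $k$ if $c=\infty$. Take $z$ in (12) to be the coordinate vector with index $N+k$. By (4),
$$\sum_ir_{ik}^2\le\frac4{H_kw_k^2}=4\Big(\frac1{cw_k}+\frac1\lambda\Big)\le\frac8\lambda .$$

**Step 5: small weights.** Here $c$ is finite, so $c=\sqrt{\lambda nB}\le n$. For all $i$ and $k$, define
$$G_{ik}=t(1+e_{ii})x_{ik}+\sum_{j\le N}(1+e_{ij})x_{jk}\langle x_j,d_i\rangle .$$
Let $z_j=x_{jk}$ for $j\le N$, and $z_j=0$ otherwise. By (6), $|z|^2\le3nB$. By (11) and (12), the vector $G_{\cdot k}=(G_{ik})_{i\le N}$ satisfies
$$|G_{\cdot k}|\le\big(\tfrac43+2+\tfrac23\big)|z|\le4\sqrt{3nB}.$$

Equation (8) says that there are numbers $\nu_i$ such that
$$(1+e_{i,N+k})H_kd_{ik}+G_{ik}=\nu_i\quad\text{for all }k.\tag{13}$$
Put $Z=\sum_k1/H_k$, so that $Z\ge1/c$ by (4). Divide (13) by $H_k$, sum over $k$, and use $\sum_kd_{ik}=0$:
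$$Z\nu_i=\sum_kG_{ik}/H_k+\sum_ke_{i,N+k}d_{ik}.$$
Apply (11) with $z_{N+k}=H_k^{-1/2}$ and all other entries zero. It shows that the last sum, as a vector indexed by $i$, has norm at most $\frac23\sqrt Z$. Thus
$$|\nu|\le4\sqrt{3nB}+\tfrac23\sqrt c .$$

If $w_k<\lambda/c$, then $H_kw_k\ge c/2$, and (13) yields
$$\frac c3\,|r_{\cdot k}|\le8\sqrt{3nB}+\tfrac23\sqrt c\le15\sqrt{nB}.$$
Hence $|r_{\cdot k}|\le45/\sqrt\lambda$. Together with Step 4, this proves (7). Taking $t=1$ and $N=n$ proves part 1.

**Step 6: stability.** Since $(\sqrt{1+r}-1)^2\le r^2$, part 1 gives
$$\sum_i\big|\sqrt{\hat w}-\sqrt{\hat w^{-i}}\big|^2\le\sum_k\hat w_k\sum_ir_{ik}^2\le\rho^2/4 .$$
By (5), the method is $\rho$-stable.

The relative change in $\langle\alpha,\hat w\rangle$ when $y_i$ is deleted is a convex combination of the $r_{ik}$, with coefficients that do not depend on $i$. Also $|\log(1+r)|\le\frac43|r|$ for $|r|\le1/4$. So the squared changes in $\log\langle\alpha,\hat w\rangle$ sum to at most $4\rho^2/9$. The Efron–Stein inequality completes part 2.

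**Step 7: regret.** Take $N=n+1$ and $t=1$, and fix $w^*\in S^K$. By exchangeability,
$$\mathrm EL(\hat w)-L(w^*)=\frac1N\,\mathrm E\sum_i\Big[\log\langle w^*,x_i\rangle-\log\big(1+\langle x_i,d_i\rangle\big)\Big].$$
By $\log u\le u-1$ and (6), the first terms sum to at most $n\varepsilon$. By (10), the second terms contribute at most $\frac83\sum_i\ell_i$.

Let $H=\mathrm{diag}(H_k)$ and $T=H^{-1/2}\big(\sum_ix_ix_i^\top\big)H^{-1/2}$. The matrix $T(I+T)^{-1}$ is dominated by both $I$ and $T$, so
$$\sum_i\ell_i=\mathrm{tr}\,T(I+T)^{-1}\le\sum_k\min(1,T_{kk})\le K .$$
If $c$ is finite, at most $c/\lambda$ weights satisfy $w_k\ge\lambda/c$. For the others, $T_{kk}\le3nB\cdot2w_k/c=6cw_k/\lambda$. In all cases, then,
$$\sum_i\ell_i\le\frac7\lambda\min(\lambda K,c)\le\frac{7n\varepsilon}{\lambda\log2}\le\frac38n\varepsilon .$$
The regret is therefore at most $2\varepsilon$. ∎

### A.2 A Lemma on the Sensitivity of Stable Methods

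Fix an integer $G\ge2$. Let $\theta_1,\theta_2,\dots$ be independent variables in $[0,1]$ with $\Pr(\theta_k>u)=G^{-u}$ for $0\le u<1$. Put $\tau=\mathrm E\theta_1$.

Since $(1-G^{-u})^{G-1}\le(1-1/G)^{G-1}\le1/2$, we have
$$\mathrm E\max_{k\le G}\theta_k-\tau=\int_0^1(1-G^{-u})\big[1-(1-G^{-u})^{G-1}\big]du\ge\frac12\int_0^1(1-2^{-u})\,du\ge0.139 .\tag{14}$$
The next lemma limits how much of this gain a stable method can collect.

**Lemma A.1.** *Let $J\le K$. Let $(P_\theta)_{\theta\in[0,1]^J}$ be positive distributions on a finite set that depend smoothly on $\theta$. Suppose the Fisher information of $n$ observations is at most $I$ in each coordinate of $\theta$. If $\theta$ is drawn as above and $\hat w$ is $\rho$-stable, then*
$$\mathrm E\sum_{k\le J}\hat w_k(\theta_k-\tau)\le\rho+\frac{3\rho\sqrt I}{\log G}.$$

*Proof.* Let $F_k=F_k(u,\theta)=\Pr_\theta(\hat w_k>u)$. Since $\mathrm E_\theta|\hat w_k-\hat w_k'|=2\int_0^1F_k(1-F_k)\,du$, stability gives
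$$\sum_k\int_0^1F_k(1-F_k)\,du\le\rho\quad\text{for every }\theta.\tag{15}$$

Let $q_k(\theta)=\int_0^1(3F_k^2-2F_k^3)\,du$. This is the expected median of three independent copies of $\hat w_k$. We have $|3F^2-2F^3-F|\le F(1-F)$, so
$$\sum_k|q_k(\theta)-\mathrm E_\theta\hat w_k|\le\rho .\tag{16}$$

The derivative $\partial F_k/\partial\theta_k$ is the covariance of an indicator with a score, so its absolute value is at most $\sqrt I/2$. The derivative of $3F^2-2F^3$ is $6F(1-F)$. Hence (15) gives
$$\sum_{k\le J}|\partial_kq_k(\theta)|\le3\rho\sqrt I .\tag{17}$$

Condition on all coordinates except $\theta_k$, whose density on $(0,1)$ is $G^{-u}\log G$. Then
$$\mathrm E[q_k(\theta)(\theta_k-\tau)]=\int_0^1\partial_kq_k\big|_{\theta_k=u}\ \mathrm E\big[(\theta_k-\tau)1\{\theta_k>u\}\big]\,du\le\frac{\mathrm E|\partial_kq_k|}{\log G},$$
because the inner expectation is at most $G^{-u}$ in absolute value. Remove the conditioning, sum over $k$, and use (16), (17) and $|\theta_k-\tau|\le1$. ∎

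### A.3 Proof of Theorem 3.2

**Upper bound.** Theorem 3.1 gives $\min(1,\mathcal R)\le2\min(1,\varepsilon)$, the case $\varepsilon>1$ being trivial. If $B\le n/\lambda$, then
$$\varepsilon=\frac{100\sqrt B}m\log\Big(1+\frac{100K}{m\sqrt B}\Big)\le10^4\psi .$$
Otherwise $\varepsilon=10^4K/m^2$ and $\sqrt B/m>1/100$, so $\psi\ge(\log2)\min(K/m^2,1/100)$. In both cases $\min(1,\varepsilon)\le C\min(1,\psi)$.

**Lower bound: choice of parameters.** Recall that $m\ge1$. Put $\kappa=10^{-5}$ and
$$\sigma=\min\Big(\sqrt{B/8},\ \frac{\kappa K}{8m},\ m\Big),\qquad s=\Big\lceil\frac{2\sigma m}\kappa\Big\rceil,\qquad G=\Big\lfloor\frac Ks\Big\rfloor,\qquad\delta=10^{-3}\min\Big(1,\frac{\sigma\log G}m\Big).$$
We have $s\le\lceil K/4\rceil\le K/2$, so $G\ge2$. Since $\sigma\le m$ and $\log G\ge1/2$,
$$\sigma^2/s\le\kappa\sigma/(2m)\le\delta/100 .\tag{18}$$

We also claim that
$$\delta\le\min(\sigma/2,1/4),\qquad\delta\ge C^{-1}\min(1,\psi).\tag{19}$$
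There are three cases.

- If $\sigma=m$, then $\sigma\ge1$ and $\delta\ge10^{-3}\log2$. Both claims follow.
- If $\sigma=\kappa K/(8m)$, then $G\le4$, which gives the first claim. The second follows from $\psi\le K/m^2$.
- If $\sigma=\sqrt{B/8}$, then $\sigma\ge1/2$, which gives the first claim. Also $s\le4\sigma m/\kappa$, so $G\ge K/(2s)\ge\kappa K/(3m\sqrt B)$. Therefore $1+K/(m\sqrt B)\le4G/\kappa\le G^{20}$, which gives the second.

**The models.** If $\sigma\le1/2$, put $h=2\sigma$ and $b=1/4$. Otherwise put $h=4\sigma^2$ and $b=1/(4h)$. In both cases
$$h^2b=\sigma^2,\qquad b\le1/4,\qquad hb=\min(\sigma/2,1/4),\qquad1+h\le B .$$

An observation is a vector $z\in\{0,1\}^K$. With respect to the product Bernoulli$(b)$ measure, let
$$p_k(z)=\frac{1+hz_k}{1+hb}.$$
These densities have ratio bound $B$.

Under $P_\theta$, let the $z_k$ be independent Bernoulli$(b+\delta\theta_k/h)$. By (19), these probabilities lie in $[b,2b]$. The Fisher information of the sample in each coordinate is therefore at most $I=2n\delta^2/\sigma^2$.

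**Comparing the two mixtures.** Write $X_w=1+h\langle w,z\rangle$, which is $p_w$ times a constant. Its mean under $P_\theta$ is
$$a+\delta\sum_kw_k(\theta_k-\tau),\qquad\text{where }a=1+hb+\delta\tau\in[1,3/2].$$
Draw $\theta$ as in Section A.2, and let $z$ be a new observation. By concavity of the logarithm and Lemma A.1, every $\rho$-stable method satisfies
$$\mathrm E\log X_{\hat w}\le\log a+\frac\delta a\Big(\rho+\frac{3\sqrt2\,m\delta}{\sigma\log G}\Big)\le\log a+0.105\,\frac\delta a .$$

Now form $s$ disjoint groups of $G$ models. Let $w^*$ put weight $1/s$ on a model with the largest $\theta_k$ in each group. For $X\ge1$,
$$\log X\ge\log a+(X-a)/a-(X-a)^2/2 .$$
Also $\mathrm E_\theta(X_{w^*}-a)^2\le\delta^2+2\sigma^2/s$. So (14) gives
$$\mathrm E\log X_{w^*}\ge\log a+0.139\,\frac\delta a-\frac{\delta^2}2-\frac{\sigma^2}s .$$

Subtract the two bounds and use (18). The regret averaged over $\theta$ is at least
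$$\delta\Big(\frac{0.034}{1.5}-0.0005-0.01\Big)\ge\frac\delta{100}.$$
Some $P_\theta$ has at least this regret, and (19) finishes the proof. ∎

### A.4 Proof of Theorem 3.3

**Stability forces a large multiplier.** On the outcomes $\{0,1,\dots,K\}$, let $p_k$ put mass $1/2$ on each of $0$ and $k$. Put $\nu=K/(144\rho^2)$, so that $\nu\le n$. Let $P$ give mass $\nu/(nK)$ to each $k\ge1$ and the remaining mass to $0$. Let $N_k$ count outcome $k$, and put $N=\sum_{k\ge1}N_k$.

For the solution $w$ of (1), write
$$D=\sum_kw_k\log(Kw_k),\qquad T=\sum_k|w_k-1/K| .$$
The first-order conditions give $N_k=w_k[N+c\log(Kw_k)-cD]$. The inequality $w_k\log(1/(Kw_k))\le1/K-w_k$ gives $\sum_kw_k|\log(Kw_k)|\le D+T$. Hence
$$\sum_k|N_k-N/K|\le(N+c)T+2cD .\tag{20}$$

We first bound the expectation of the right side. Comparing $w$ with the uniform weights shows that, when $N>0$,
$$cD\le\sum_kN_k\log(Kw_k)\le\sum_kN_k\log\frac{KN_k}N\le\sum_k\frac{(N_k-N/K)^2}{N/K}.$$
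The last sum has mean $K-1$ given $N$, and $D=0$ when $N=0$. So $\mathrm E[cD]\le K$.

By symmetry $\mathrm Ew_k=1/K$, so stability gives $\mathrm ET\le2\rho$. Since $T\le2$, also $\mathrm ET^2\le4\rho$. As $\mathrm EN=\nu$ and $\mathrm{Var}\,N\le\nu$, we get $\mathrm E[NT]\le2\rho\nu+2\sqrt{\rho\nu}$.

For the left side, $N_1-N_2$ has mean zero and variance $v=2\nu/K$, and $v\ge1$ when $\rho\le1/10$. Its fourth moment is at most $v+3v^2\le4v^2$. Hölder's inequality gives $\mathrm E|N_1-N_2|\ge\sqrt v/2$. By symmetry, the left side of (20) has mean at least
$$\tfrac K2\,\mathrm E|N_1-N_2|\ge\sqrt{K\nu}/3 .$$

Combining these bounds,
$$\frac K{36\rho}\le\frac K{72\rho}+\frac16\sqrt{K/\rho}+2\rho c+2K .$$
For $\rho$ below a universal constant, this implies $c\ge K/(200\rho^2)$.

**A large multiplier forces regret.** Put $\delta=\min\big(1/2,\ c\log K/(2n)\big)$. Let $P$ be concentrated on one outcome. Let model 1 give that outcome probability $1$, and let every other model give it probability $1-\delta$.

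For $k\ge2$, the first-order conditions give
$$\log(w_1/w_k)\le2n\delta/c\le\log K .$$
Hence $w_1\le K/(2K-1)\le2/3$. The regret is $-\log(1-\delta(1-w_1))\ge\delta/3$. The lower bound on $c$ completes the proof. ∎

### A.5 Proof of Theorem 3.4

**Part 1.** Put $\Gamma=5B\beta$, so that $\Gamma/c=\rho/\sqrt n$. Write the objective (1) as $c\sum_kw_k\log w_k+f(w)$. Then $f$ is convex, with
$$\partial_kf(w)=\widehat{op}_k-\sum_i\frac{p_k(y_i)}{p_w(y_i)} .$$

Replace one observation and refit the models. The optimism term changes by at most $2\beta$. The ratio for the replaced observation changes by at most $B$. Every other ratio changes by at most $2B\beta/n$. So each $\partial_kf(w)$ changes by at most $\Gamma$.

Let $w$ and $\tilde w$ be the solutions before and after the replacement. Their first-order conditions and the convexity of $f$ give
$$4c\,|\sqrt w-\sqrt{\tilde w}|^2\le c\,\langle\log w-\log\tilde w,\ w-\tilde w\rangle\le\Gamma\|w-\tilde w\|_1\le2\Gamma|\sqrt w-\sqrt{\tilde w}| .$$
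Therefore
$$|\sqrt w-\sqrt{\tilde w}|\le\frac\rho{2\sqrt n},\qquad\|w-\tilde w\|_1\le\frac\rho{\sqrt n}.\tag{21}$$
Stability follows from (5), with $\hat w^{(i)}$ obtained by replacing $y_i$ with a fixed point.

Let $w^\circ$ minimize $c\sum_kw_k\log w_k+nL(w)$. It depends on the sample through the fitted models. A replacement changes each partial derivative of $nL$ by at most $2B\beta$, so $w^\circ$ also satisfies (21).

For both $\hat w$ and $w^\circ$, a replacement thus changes the loss $-\log(p_w(y)/\bar p(y))$ at any $y$ by at most
$$\gamma=2\beta/n+B\rho/\sqrt n .$$
Let $\hat L$ be the in-sample average of this loss. Exchanging $y_i$ with a new observation shows that $|\mathrm E[L(w)-\hat L(w)]|\le\gamma$ for $w=\hat w$ and for $w=w^\circ$.

Using the optimality of $\hat w$, and then that of $w^\circ$,
$$\begin{aligned}\mathrm EL(\hat w)&\le\mathrm E\Big[L(w^\circ)+\frac cn\sum_kw^\circ_k\log w_k^\circ\Big]+\frac{c\log K+2\beta}n+2\gamma\\&\le\mathrm E\min_wL(w)+\frac{c\log K+2\beta}n+2\gamma .\end{aligned}$$
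The remainder is at most $(5\log K+8)B\beta/m\le13B\beta(\log K)/m$.

**Part 2.** Put $J=\min(K-1,\lceil e^m\rceil)$, so that $J\ge2$. Put $\delta=10^{-4}(\log J)/m$. Then
$$C^{-1}\min\big(1,(\log K)/m\big)\le\delta\le2\cdot10^{-4}.$$

An observation is $(z,u_1,\dots,u_J)\in\{-1,1\}^{J+1}$, and densities are taken with respect to the uniform distribution. For $k\le J$, model $k$ is the family
$$(1+z/2)(1+au_k),\qquad|a|\le1/4 .$$
Each remaining model consists of the single density $1-z/2$.

The maximum likelihood estimate $\hat a_k$ is the sample mean of $u_k$, clipped to $[-1/4,1/4]$. All densities lie in $[3/8,15/8]$, so $B=5$ is a ratio bound. A replacement moves $\hat a_k$ by at most $2/n$, so $\beta=3$ is an influence bound.

Draw $\theta$ as in Section A.2 with $G=J$, and put $\xi_k=\delta(\theta_k-\tau)$. Under $P_\theta$, let $z$ be uniform. Given $z$, let the $u_k$ be independent with means $z/2+\xi_k$. The Fisher information of the sample in each coordinate is at most $3n\delta^2$. Lemma A.1 therefore gives
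$$\mathrm E\sum_{k\le J}\hat w_k\xi_k\le\delta(\rho+0.001).\tag{22}$$

Let $D=\max_{k\le J}|\hat a_k-\xi_k|$, which is at most $1/2$. Since $\mathrm E_\theta u_k=\xi_k$, Hoeffding's maximal inequality gives
$$\mathrm ED\le\sqrt{2\log(2J)/n}\le C\rho\delta .$$

At a new observation, the fitted density $p_k$ has mean $1+\hat a_k(1/4+\xi_k)$ for $k\le J$, and mean $1$ for $k>J$. Since $\log x\le x-1$, the expected log score of $\hat w$, given $\theta$ and the sample, is at most
$$\sum_{k\le J}\hat w_k\hat a_k(1/4+\xi_k)\le\frac14\sum_{k\le J}\hat w_k\xi_k+\delta^2+D .$$

For comparison, put weight $1/2$ on model $K$ and weight $1/2$ on a model $k\le J$ with the largest $\xi_k$. The mixture density is $1+\frac12\hat a_ku_k(1+z/2)$. We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\hat a_k^2\le2\delta^2+D$. So the expected log score of this mixture is at least
$$\tfrac12\hat a_k(1/4+\xi_k)-\hat a_k^2\ge\xi_k/8-2\delta^2-2D .$$

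By (14) and (22), the regret averaged over $\theta$ is at least
$$\delta\Big(\frac{0.139}8-\frac{\rho+0.001}4-3\delta-3C\rho\Big).$$
This is at least $\delta/100$ when $\rho$ is below a universal constant. Some $P_\theta$ therefore has the claimed regret. ∎
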